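\RequirePackage{amsmath}
\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amssymb}
\usepackage{tabularx,booktabs}
\usepackage[margin=1in]{geometry}

\newcommand{\calA}{\mathcal A}
\newcommand{\E}{\mathbb E}

\begin{document}
\title{Justified Representation: Why Droop?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Why Droop?}
\institute{}
\maketitle

\begin{abstract}
A proportionality axiom for approval-based multiwinner voting says how many of the $k$ seats each group of voters may claim, and when a claim has been met. Claims are usually set by the Hare or the Droop quota. We ask whether they have to be, and let them be given by an arbitrary monotone function on groups, which need be neither proportional nor anonymous. Each of PJR, EJR, FPJR, FJR and PJR+ is always satisfiable if and only if disjoint groups never claim more than $k$ seats in total. The maximal functions of this kind are {\em decisive}: every group and its complement claim exactly $k$ seats between them. They include winner-take-all and single-member districts. In contrast, EJR+ and the core force proportionality. Let $k\ge2$ and $\varepsilon>0$. If EJR+ is always satisfiable for a decisive function under which every voter has sufficiently small influence, then this function is the Droop entitlement for some voter weights, except on groups within $\varepsilon$ quotas of a tie. If the core is always non-empty for a decisive function, then this function is within $60$ seats of a weighted proportional one, for all $k$ and any number of voters; it is within two seats of the Droop entitlement if it is anonymous. The last two bounds also apply to the seats that groups can secure under any list-independent voting mechanism with at least $4k$ candidates that always has a strong Nash equilibrium. The main tools are sharp thresholds and the Kalton--Roberts theorem on nearly additive set functions.
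\end{abstract}

\section{Introduction}
The Justified Representation (JR) axiom~\cite{aziz} and its extensions are the standard way to express proportionality in multiwinner voting with approval ballots. Each of them has two parts. The first part is a formula that converts the size of a group into a number of seats. The second part says how much the group must agree in order to claim these seats, and what counts as receiving them.

Most of the literature varies the second part. Casey and Elkind~\cite{CE} vary the first. With $n$ voters and $k$ seats, the usual formula grants $\ell$ seats to groups of at least $\ell\cdot\frac nk$ voters (the {\em Hare quota}). They show that seven axioms of the JR family remain satisfiable if $\ell$ seats are granted to all groups of more than $\ell\cdot\frac n{k+1}$ voters (the {\em Droop quota}). Becker, Greger and Peters~\cite{BGP} have since proved the same for the core.

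No smaller quota can work, because $k+1$ disjoint groups would each claim a seat. But this settles the matter only if claims must come from a quota, and in practice they often do not. Electoral systems use thresholds, majority bonuses, districts and electoral colleges. Each of these assigns a number of seats to every group of voters, and can therefore be inserted into any of the axioms. Which such assignments can always be honored? Is the Droop quota one option among many, or is it imposed by the axioms themselves?

\subsection{Our Contribution}
We replace the quota with an arbitrary monotone {\em entitlement function} $e$, where $e(S)$ is the number of seats that the group $S$ may claim. We say that $e$ {\em admits} an axiom if every election has an outcome that provides the resulting version of the axiom. Table~\ref{tbl} lists our results.

In Section~\ref{sec:fjr} we show that five of the axioms impose only the obvious restriction: disjoint groups must not claim more than $k$ seats in total. The maximal functions with this property are {\em decisive}, i.e., $e(S)+e(N\setminus S)=k$ for every subset $S$ of the electorate $N$. They can be very far from proportional.

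Our main results say that EJR+ and the core leave almost no such freedom.
\begin{itemize}
\item Let $k\ge2$. If a decisive function admits EJR+, and no voter has much influence on it, then it is a {\em weighted Droop entitlement}, up to an arbitrarily small error in the position of the thresholds (Theorem~\ref{thm:main}). The weights, their additivity and the denominator $k+1$ are all conclusions of the theorem.
\item If a decisive function admits the core, then it is within $60$ seats of $k\cdot w(S)$ for some weights $w$ (Theorem~\ref{thm:core}). Here there is no assumption on influence, and the bound depends on neither $n$ nor $k$. It grows linearly with the number of seats that a group and its complement may leave unclaimed. For anonymous decisive functions, the distance to the Droop entitlement is at most two seats (Theorem~\ref{thm:anon}).
\end{itemize}
In Section~\ref{sec:strategic} we show that decisiveness follows from strategic stability. Consider a voting mechanism with at least $4k$ candidates that is {\em list-independent}, meaning that the number of seats a group can secure does not depend on which candidates it supports. If the mechanism always has a strong Nash equilibrium, then the bounds for the core apply to it (Theorem~\ref{thm:mech}). So it is approximately proportional for some weights, although no fairness axiom was imposed. Appendix~\ref{app} shows that each hypothesis of Theorem~\ref{thm:main} is needed.

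\begin{table}[t]
\caption{Entitlement functions that admit each axiom. $D_w$ is the Droop entitlement with voter weights $w$, and $D$ is its version with equal weights.}\label{tbl}
\begin{tabularx}{\textwidth}{@{}p{2.7cm}XX@{}}
\toprule
Axiom & Arbitrary $e$ & Decisive $e$\\ \midrule
PJR, EJR, FPJR, FJR, PJR+ & Admitted iff $e$ is feasible (Th.~\ref{thm:five}) & All feasible ones; these are the maximal feasible functions (Pr.~\ref{prop:max})\\ \addlinespace
EJR+ & Admitted iff $e$ has no overloaded family (Th.~\ref{thm:over}); for anonymous $e$, iff $e\le D$ (Cor.~\ref{cor:anon}) & For $k\ge2$ and small influence, only if $e=D_w$ away from near-ties (Th.~\ref{thm:main})\\ \addlinespace
Core & Only if $|e-kw|\le 60+80\delta$, where $\delta$ is the deficit of $e$ (Th.~\ref{thm:core}) & Only if $|e-kw|\le60$; for anonymous $e$, only if $|e-D|\le2$ (Th.~\ref{thm:anon})\\
\bottomrule
\end{tabularx}
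\end{table}

\subsection{Related Work}
Droop~\cite{droop} arrived at his quota by asking how many seats a party can secure against any opposition. Janson~\cite{janson} computes thresholds of this kind for many rules, including thresholds that are not linear in the number of seats. Masa{\v r}{\'\i}k et al.~\cite{masarik} derive claims from general feasibility constraints; for committees they obtain the Droop quota. Dong and Peters~\cite{dong} characterize EJR+ among the axioms that extend lower quota, so they treat the second part of an axiom and take the first as given. Peters~\cite{peters} shows that proportionality, strategyproofness and weak efficiency are incompatible, which is one reason to study equilibria. The existence proofs in Theorems~\ref{thm:five} and~\ref{thm:over} adapt the greedy rules of Peters et al.~\cite{FJR} and of Brill and Peters~\cite{EJR+}.

Which distributions of power allow stable outcomes is a classical question for single-winner choice with unrestricted preferences~\cite{nakamura,moulin,MP}. Section~\ref{sec:strategic} follows Moulin and Peleg~\cite{MP}, who show that strong equilibria force a maximal and stable effectivity function. With transferable utility, a non-empty core is equivalent to balancedness~\cite{bondareva,shapley}, and a constant-sum game with a non-empty core is additive~\cite{vNM}. Theorem~\ref{thm:core} is a counterpart of the last fact for indivisible seats. The difficulty is that the direct argument can lose a seat for every voter.

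The overloaded families of Section~\ref{sec:ejr} resemble the trades that characterize weighted voting games~\cite{TZ}. However, trades may involve arbitrarily many groups, whereas our families have only $k+1$. The role of the condition $k\ge2$ parallels a result of Acz\'el and Wagner~\cite{AW}, where an adding-up constraint on three or more shares forces linearity.

\section{Preliminaries}\label{sec:prelim}
We fix a set $N$ of $n\ge1$ voters and a number of seats $k\ge1$. A {\em group} is a subset of $N$. An {\em election} consists of a finite candidate set $C$ and a profile $\calA=(A_i:i\in N)$ of approval ballots $A_i\subseteq C$. An {\em outcome} is a set $W\subseteq C$ with $|W|\le k$. For $T\subseteq C$ we write $u_i(T)=|A_i\cap T|$. A {\em weight vector} is a vector $w\in\mathbb R_{\ge0}^N$ whose entries sum to $1$, and $w(S)=\sum_{i\in S}w_i$. We allow the parts of a partition to be empty.

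\subsection{Entitlements}
\begin{definition}[Entitlement function]
An {\em entitlement function} is a map $e:2^N\to\{0,\dots,k\}$ with $e(\varnothing)=0$ and $e(S)\le e(S')$ whenever $S\subseteq S'$. It is
\begin{itemize}
\item {\em feasible} if $\sum_j e(S_j)\le k$ for all pairwise disjoint groups $S_1,S_2,\dots$;
\item {\em decisive} if $e(S)+e(N\setminus S)=k$ for every group $S$;
\item {\em anonymous} if $e(S)$ depends only on $|S|$.
\end{itemize}
Its {\em deficit} is $\delta(e)=\max_S\,(k-e(S)-e(N\setminus S))$.
\end{definition}

\begin{definition}[Weighted Droop entitlement]
For a weight vector $w$, let $D_w(S)$ be the largest integer $\ell\ge1$ with $w(S)>\frac{\ell}{k+1}$, or $0$ if there is none. We write $D$ when all weights are equal.
\end{definition}

The function $D_w$ is feasible and has deficit at most $1$. It is decisive if there are no {\em ties}, i.e., no group $S\ne\varnothing,N$ for which $(k+1)w(S)$ is an integer. Two other feasible functions are {\em winner-take-all}, which gives $k$ seats to every strict majority, and {\em single-member districts}, which splits $N$ into $k$ districts and gives a group one seat for each district in which it has a strict majority. They are decisive if the electorate (resp., each district) has odd size.

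A feasible decisive function is {\em superadditive}: for disjoint $A,B$ we have
\begin{equation}\label{eq:super}
e(A\cup B)=k-e(N\setminus(A\cup B))\ge e(A)+e(B).
\end{equation}

\subsection{Representation Axioms}
Fix an entitlement function $e$ and an election.

\begin{definition}[Cohesive groups]
Let $\ell\ge1$. A group $S$ with $e(S)\ge\ell$ is {\em $\ell$-cohesive} if $|\bigcap_{i\in S}A_i|\ge\ell$, and {\em $\ell$-aggrieved} by an outcome $W$ if $\bigcap_{i\in S}A_i\not\subseteq W$. A non-empty group $S$ is {\em weakly $(\ell,T)$-cohesive} if $e(S)\ge|T|$ and $u_i(T)\ge\ell$ for all $i\in S$.
\end{definition}

\begin{definition}[JR-style axioms]
An outcome $W$ provides {\em PJR}~\cite{PJR} (resp., {\em FPJR}~\cite{FPJR}, {\em PJR+}~\cite{EJR+}) if $|W\cap\bigcup_{i\in S}A_i|\ge\ell$ for every $\ell$-cohesive (resp., weakly $(\ell,T)$-cohesive, $\ell$-aggrieved) group $S$. It provides {\em EJR}~\cite{aziz} (resp., {\em FJR}~\cite{FJR}, {\em EJR+}~\cite{EJR+}) if every such group has a member $i$ with $u_i(W)\ge\ell$.
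\end{definition}

\begin{definition}[Core~\cite{aziz}]
A non-empty group $S$ {\em blocks} $W$ with $T\subseteq C$ if $|T|\le e(S)$ and $u_i(T)>u_i(W)$ for all $i\in S$. An outcome is in the {\em core} if no group blocks it.
\end{definition}

For $e=D$ these are the Droop axioms of~\cite{CE,BGP}. JR is PJR for the function $\min\{e,1\}$, so we do not treat it separately. As usual, the core implies FJR, FJR implies EJR and FPJR, EJR+ implies PJR+, and all of the axioms imply PJR. We say that $e$ {\em admits} an axiom if every election has an outcome that provides it.

Becker et al.~\cite{BGP} prove that $D$ admits the core, for all $n$ and $k$. It follows that every $D_w$ does. Indeed, choose a positive rational weight vector $w'$ so close to $w$ that $D_{w'}\ge D_w$, and replace each voter $i$ with a number of copies proportional to $w'_i$.

\section{Full Justified Representation and PJR+}\label{sec:fjr}
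We start with the axioms that do not need a quota.

\begin{theorem}\label{thm:five}
For each of PJR, EJR, FPJR, FJR and PJR+, an entitlement function admits the axiom if and only if it is feasible.
\end{theorem}
\begin{proof}
Suppose that disjoint groups $S_j$ claim more than $k$ seats in total. Give each $S_j$ its own $e(S_j)$ candidates, approved exactly by its members. PJR requires all of them to be elected, so none of the axioms is admitted. Now let $e$ be feasible. It suffices to consider FJR and PJR+.

For FJR we run the Greedy Cohesive Rule~\cite{FJR}. Initially $W=\varnothing$ and all voters are active. While some group $S$ of active voters is weakly $(\ell,T)$-cohesive, choose $(\ell,T,S)$ with the largest $\ell$, add $T$ to $W$, and deactivate $S$. The chosen groups are disjoint, so $|W|\le k$. Given any weakly $(\ell,T)$-cohesive group, consider the first round that deactivates one of its members, say $i$. The group was available in this round, so $u_i(W)\ge\ell$.

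For PJR+, start with $W=\varnothing$. While some group $S_j$ witnesses a violation, add a candidate $c_j\notin W$ approved by all of its members. Suppose there are $r$ steps. If $h<j$ and $S_h$ meets $S_j$, then a member of $S_j$ approves $c_h$. Hence $S_j$ meets at most $e(S_j)-1$ earlier groups. Now repeatedly mark the last remaining group of the sequence, and delete it together with all remaining groups that meet it. Marking $S_j$ deletes at most $e(S_j)$ groups, and the marked groups are disjoint. Thus $r\le k$.
\qed
\end{proof}

The frontier for these five axioms is therefore formed by the maximal feasible functions.

\begin{proposition}\label{prop:max}
A feasible entitlement function is pointwise maximal among the feasible ones if and only if it is decisive.
\end{proposition}
\begin{proof}
If $e$ is decisive and $e'\ge e$ is feasible, then $e'(S)\le k-e'(N\setminus S)\le e(S)$. Conversely, let $e$ be maximal. The map that sends $S$ to the largest total claim of disjoint subgroups of $S$ is feasible, so it equals $e$, and $e$ is superadditive. Suppose that $e(S)+e(N\setminus S)<k$; by symmetry we can assume $S\ne\varnothing$. Raise the claim of each superset of $S$ to at least $e(S)+1$. A disjoint family contains at most one such superset, and its other members then claim at most $e(N\setminus S)$ seats in total. So the new function is feasible, a contradiction.
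\qed
\end{proof}

\section{From Three Groups to Weights}\label{sec:three}
Both of our main theorems construct weights from information about partitions into three groups. For this we use the following theorem of Kalton and Roberts~\cite{KR}, with the constant of Bondarenko et al.~\cite{BPR}.

\begin{theorem}[\cite{KR,BPR}]\label{thm:KR}
Let $\psi:2^N\to\mathbb R$ satisfy $\psi(\varnothing)=0$ and $|\psi(A\cup B)-\psi(A)-\psi(B)|\le d$ for all disjoint $A,B$. Then there is an additive $\mu:2^N\to\mathbb R$ with $|\psi(S)-\mu(S)|\le39d$ for all $S$.
\end{theorem}

The function $\mu$ may take negative values. The next lemma converts it into a weight vector.

\begin{lemma}\label{lem:three}
Let $\varphi:2^N\to\mathbb R$ be monotone with $\varphi(\varnothing)=0$, and let $0\le\delta\le\gamma$. Suppose that
\[
M-\gamma\le\varphi(S_1)+\varphi(S_2)+\varphi(S_3)\le M
\qquad\text{and}\qquad
\varphi(S)+\varphi(N\setminus S)\ge M-\delta
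\]
for all partitions $(S_1,S_2,S_3)$ of $N$ and all groups $S$. Then there is a weight vector $w$ with $|\varphi(S)-Mw(S)|\le20(\gamma+\delta)$ for all $S$.
\end{lemma}
\begin{proof}
Let $A,B$ be disjoint and let $R=N\setminus(A\cup B)$. We have $M-\delta\le\varphi(A\cup B)+\varphi(R)\le M$. Subtracting the bounds for the partition $(A,B,R)$ gives
\[
-\delta\le\varphi(A\cup B)-\varphi(A)-\varphi(B)\le\gamma.
\]
Put $\beta=\frac{\gamma-\delta}2$ and $\Delta=39\cdot\frac{\gamma+\delta}2$. Let $\psi(\varnothing)=0$, and let $\psi(S)=\varphi(S)+\beta$ for $S\neq\varnothing$. By Theorem~\ref{thm:KR} there is an additive $\mu$ with $|\psi-\mu|\le\Delta$. Hence, for all $S$,
\begin{equation}\label{eq:two}
\varphi(S)\le\mu(S)+\Delta-\beta
\qquad\text{and}\qquad
\varphi(S)\le M-\varphi(N\setminus S)\le M-\mu(N\setminus S)+\Delta+\beta.
\end{equation}
These hold for $S=\varnothing$ and $S=N$ as well, because $0\le\beta\le\Delta$.

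Let $X$ be any random group, and let $\alpha=\max_i\Pr[i\in X]$. Add voters to $X$ at random so as to obtain $X'\supseteq X$ with $\Pr[i\in X']=\alpha$ for all $i$. Then $\E\,\mu(X')=\alpha\mu(N)$ and $\E\,\mu(N\setminus X')=(1-\alpha)\mu(N)$. Take expectations in~\eqref{eq:two}, and combine the two bounds with coefficients $1-\alpha$ and $\alpha$. The terms with $\mu(N)$ cancel, and we obtain
\[
\E\,\varphi(X)\le\E\,\varphi(X')\le\alpha M+\Delta+\beta=\alpha M+20\gamma+19\delta.
\]
So for every random group $X$ some weight vector, concentrated on a single voter, satisfies $\E[\varphi(X)-Mw(X)]\le20\gamma+19\delta$. By the minimax theorem, one weight vector $w$ satisfies $\varphi(S)\le Mw(S)+20\gamma+19\delta$ for all $S$. Finally, $\varphi(S)\ge M-\delta-\varphi(N\setminus S)\ge Mw(S)-20\gamma-20\delta$.
\qed
\end{proof}

\section{Extended Justified Representation+}\label{sec:ejr}

\subsection{Overloaded Families}
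For EJR+, overlapping groups can also conflict.

\begin{definition}[Overloaded family]
A list $S_1,\dots,S_{k+1}$ of non-empty groups, possibly with repetitions, is {\em overloaded} if for each $j$, every voter in $S_j$ belongs to at most $e(S_j)$ entries of the list.
\end{definition}

\begin{theorem}\label{thm:over}
An entitlement function admits EJR+ if and only if it has no overloaded family.
\end{theorem}
\begin{proof}
Given an overloaded family, create $k+1$ candidates, where $c_j$ is approved exactly by $S_j$. Every outcome omits some $c_j$. Then $S_j$ is $e(S_j)$-aggrieved, and each of its members approves at most $e(S_j)-1$ winners.

For the converse we run the Greedy Justified Candidate Rule~\cite{EJR+}. Start with $W=\varnothing$. While there is a violation, choose a violating group $S_j$ with the largest level $\ell_j$, and add a candidate $c_j\notin W$ approved by all of its members. Adding candidates creates no new violations, so $\ell_1\ge\ell_2\ge\cdots$. Suppose that there are at least $k+1$ steps. Let $i\in S_j$ with $j\le k+1$, and let $h\le k+1$ be the last index with $i\in S_h$. Before step $h$ voter $i$ approved fewer than $\ell_h$ winners, so she belongs to at most $\ell_h\le\ell_j\le e(S_j)$ of the first $k+1$ groups. These groups are therefore overloaded.
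\qed
\end{proof}

\begin{corollary}\label{cor:anon}
Every $e\le D_w$ admits EJR+. An anonymous $e$ admits EJR+ if and only if $e\le D$.
\end{corollary}
\begin{proof}
Suppose that $e\le D_w$ has an overloaded family, and let voter $i$ belong to $d_i$ of its entries. Then
\[
1<\sum_{j=1}^{k+1}\frac{w(S_j)}{e(S_j)}\le\sum_{j=1}^{k+1}\sum_{i\in S_j}\frac{w_i}{d_i}\le1,
\]
a contradiction. Next, let $e$ be anonymous with $\ell=e(S)>D(S)$, so that $(k+1)|S|\le\ell n$. Place the voters on a circle and take $k+1$ consecutive arcs of $|S|$ voters each. Every voter lies on at most $\ell$ arcs, so the arcs are overloaded.
\qed
\end{proof}

\subsection{EJR+ Forces the Droop Quota}
We now drop anonymity, and assume only that individual voters matter little. For $x\in[0,1]^N$, let $X_x$ be the random group that contains each voter $i$ independently with probability $x_i$. Call a group $S$ {\em null} if $e(S)=0$, and put
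\[
p(x)=\Pr[X_x\text{ is not null}],\qquad
I_i(x)=\Pr[e(X_x\setminus\{i\})=0<e(X_x\cup\{i\})].
\]
The function $p$ is multilinear, and $\partial p/\partial x_i=I_i(x)$.

\begin{definition}[Influence]
The {\em influence} of voter $i$ is the maximum of $I_i(x)$ over all $x\in[\frac1{12k},1-\frac1{12k}]^N$.
\end{definition}

For instance, suppose that $N$ is divided into any number of districts, each with at least $s\ge2$ voters, and that $e(S)$ depends only on how many voters $S$ has in each district. Then all influences are $O(\sqrt{k/s})$. Indeed, once the other districts are fixed, voter $i$ is pivotal for at most one value of the number of other members of $X_x$ in her district. This number is a sum of independent Bernoulli variables with variance $\Omega(s/k)$.

\begin{theorem}\label{thm:main}
For every $k\ge2$ and $\varepsilon\in(0,1)$ there is a $\tau>0$, independent of $n$, with the following property. Let $e$ be a decisive entitlement function that admits EJR+ and under which every voter has influence at most $\tau$. Then there is a weight vector $w$ such that
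\[
(k+1)w(S)-1-\varepsilon<e(S)<(k+1)w(S)+\varepsilon\qquad\text{for all }S\subseteq N.
\]
In particular, $e(S)=D_w(S)$ unless $(k+1)w(S)$ is within $\varepsilon$ of an integer. One can take $\tau=\exp(-O(k^5\log k/\varepsilon))$.
\end{theorem}

Applying Lemma~\ref{lem:three} to $e$ itself would lose many seats. Instead we measure a group on a finer scale, by how much it helps a random group to win its first seat. Small influence makes this measurement precise, through the following standard inequality.

\begin{theorem}[\cite{BKKKL,FK,GJN}]\label{thm:infl}
There is an absolute constant $c_0>0$ such that, for every increasing family of subsets of $N$ and every $x\in(0,1)^N$, the probability $p(x)$ of the family and the probabilities $I_i(x)$ of being pivotal for it satisfy
\[
\sum_{i}I_i(x)\ge c_0\,p(x)(1-p(x))\log\frac1{2\tau}\qquad\text{whenever }\max_iI_i(x)\le\tau.
\]
\end{theorem}

The cited results are stated for powers of a single probability space. To obtain the form above, take this space to be $[0,1]$, and include voter $i$ when her coordinate is at most $x_i$.

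The next lemma is the only place where EJR+ is used.

\begin{lemma}\label{lem:frame}
Let $e$ be decisive and admit EJR+. Then $e$ is feasible, and:
\begin{enumerate}
\item[(a)] among any $k+1$ disjoint groups, at least one is null;
\item[(b)] among any $k+1$ groups that cover $N$, at least one is not null.
\end{enumerate}
Moreover, let $x^1,\dots,x^{k+1}\in[0,1]^N$. If $\sum_hx^h_i\le1$ for all $i$, then $\sum_hp(x^h)\le k$. If $\sum_hx^h_i\ge1$ for all $i$, then $\sum_hp(x^h)\ge1$.
\end{lemma}
\begin{proof}
EJR+ implies PJR, so $e$ is feasible by Theorem~\ref{thm:five}, and (a) follows. If $k+1$ null groups cover $N$, then their complements claim $k$ seats each and have no common member. They form an overloaded family, which proves~(b).

For each voter $i$, lay consecutive arcs of lengths $x_i^1,\dots,x_i^{k+1}$ on a circle of length $1$, and pick a uniformly random point, independently of the other voters. Put $i$ into the $h$-th group if the point lies on the $h$-th arc. This group is distributed as $X_{x^h}$. With probability $1$ the groups are disjoint in the first case and cover $N$ in the second. Now take expectations in (a) and~(b).
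\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Put
\[
q=\frac1{k+1},\qquad r=\frac1{k^2},\qquad\sigma=\frac1{2k^2},\qquad\eta=\frac{\varepsilon}{328k^2(k+1)^3},\qquad\zeta=2k^2(k+1)\eta,
\]
and choose $\tau\le\frac14$ with $c_0\eta\log\frac1{2\tau}\ge2\log\frac1\sigma$. Call a probability {\em low} if it is at most $\sigma$, and {\em high} if it is at least $1-\sigma$. Since $\sigma<q$, Lemma~\ref{lem:frame} has two consequences for $k+1$ vectors. If their sum is at most $1$ in every coordinate, their values of $p$ are not all high. If their sum is at least $1$ in every coordinate, their values of $p$ are not all low.

\medskip\noindent{\bf Step 1: sharp thresholds.\ }
For a group $S$ and $t\in J=[q-r-2\eta,\,q+2\eta]$, let $p_S(t)=p(x)$, where $x_i=t+r$ for $i\in S$ and $x_i=t$ for $i\notin S$. As $k\ge2$, we have $q-r\ge\frac1{6k}$ and $q+r\le\frac7{12}$. Also $2\eta\le\frac1{12k}$, so all coordinates lie in $[\frac1{12k},1-\frac1{12k}]$. Since $e(\varnothing)=0$ and $e(N)=k$, we have $0<p_S<1$. By Theorem~\ref{thm:infl}, the derivative of $\log\frac{p_S}{1-p_S}$ on $J$ is at least $c_0\log\frac1{2\tau}$. Hence $p_S$ is strictly increasing, and for $t,t+\eta\in J$,
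\begin{equation}\label{eq:sharp}
p_S(t)\text{ is low}\quad\text{or}\quad p_S(t+\eta)\text{ is high}.
\end{equation}
Taking $k+1$ copies of the constant vector $q$, we see that $p_\varnothing(q)$ is neither low nor high. By~\eqref{eq:sharp}, $p_\varnothing(q-\eta)$ is low and $p_\varnothing(q+\eta)$ is high. By monotonicity, $p_S(q-r-\eta)$ is low and $p_S(q+\eta)$ is high for every $S$. So there is a unique $\theta(S)\in[q-r-\eta,\,q+\eta]$ with $p_S(\theta(S))=\frac12$. We have $|\theta(\varnothing)-q|\le\eta$. By~\eqref{eq:sharp}, $p_S(\theta(S)-\eta)$ is low and $p_S(\theta(S)+\eta)$ is high. Define
\[
\varphi(S)=k^2\,(\theta(\varnothing)-\theta(S)).
\]
This function is monotone, and $\varphi(\varnothing)=0$.

\medskip\noindent{\bf Step 2: the weights.\ }
Let $(S_1,S_2,S_3)$ be a partition of $N$, and let $S_4=\dots=S_{k+1}=\varnothing$; here we use $k+1\ge3$. The vectors that define $p_{S_1}(t_1),\dots,p_{S_{k+1}}(t_{k+1})$ sum to $r+\sum_ht_h$ in every coordinate. For $t_h=\theta(S_h)+\eta$ all values are high, so this sum exceeds $1$. For $t_h=\theta(S_h)-\eta$ all values are low, so it is less than $1$. Thus $|\sum_h\theta(S_h)-(1-r)|\le(k+1)\eta$. Also $|(k+1)\theta(\varnothing)-1|\le(k+1)\eta$, and therefore
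\[
\varphi(S_1)+\varphi(S_2)+\varphi(S_3)=k^2\Big((k+1)\theta(\varnothing)-\sum_{h=1}^{k+1}\theta(S_h)\Big)\in[1-\zeta,\,1+\zeta].
\]
Apply Lemma~\ref{lem:three} with $M=1+\zeta$ and $\gamma=\delta=2\zeta$. We obtain a weight vector $w$ with
\begin{equation}\label{eq:w}
|\varphi(S)-w(S)|\le81\zeta\qquad\text{for all }S.
\end{equation}
Put $\xi=82\zeta$. For each voter $i$, multilinearity gives $p_{\{i\}}(t)-p_\varnothing(t)\le r\tau$. At $t=\theta(\varnothing)-\eta$ this yields $p_{\{i\}}(t)\le\sigma+\tau<\frac12$. Hence $\varphi(\{i\})\le k^2\eta\le\zeta$, and so $w_i\le\xi$.

\medskip\noindent{\bf Step 3: null groups are light.\ }
So far $w$ describes only the behavior of random groups. We now show that {\em every} null group $S$ satisfies $w(S)\le q+\xi$.

Split $N\setminus S$ into groups $Z_1,\dots,Z_k$ by assigning the voters independently and uniformly. By Lemma~\ref{lem:frame}(b) one of these groups is not null. By symmetry, $Z_1$ is not null with probability at least $\frac1k$. Next, split $N\setminus Z_1$ into $Y_1,\dots,Y_k$ in the same way. If $Z_1$ is not null, then by Lemma~\ref{lem:frame}(a) some $Y_h$ is null. Hence $Y_1$ is null with probability at least $\frac1{k^2}>\sigma$.

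The voters belong to $Y_1$ independently. Those outside $S$ do so with probability $t_0=\frac{k-1}{k^2}\in J$, and those in $S$ with probability $\frac1k=t_0+r$. Thus $p_S(t_0)$ is not high, which implies $\theta(S)>t_0-\eta$. Since $k^2(q-t_0)=q$, we get
\[
\varphi(S)\le k^2(q-t_0+2\eta)\le q+\zeta,
\]
and the claim follows from~\eqref{eq:w}.

\medskip\noindent{\bf Step 4: all groups.\ }
Every voter has weight at most $\xi$. So from any group $S$ we can greedily cut $\lfloor w(S)/(q+2\xi)\rfloor$ disjoint subgroups with weights in $(q+\xi,\,q+2\xi]$. None of them is null, by Step~3. By~\eqref{eq:super},
\[
e(S)>\frac{w(S)}{q+2\xi}-1\ge(k+1)w(S)-2\xi(k+1)^2-1=(k+1)w(S)-1-\varepsilon.
\]
Applying this bound to $N\setminus S$ gives $e(S)=k-e(N\setminus S)<(k+1)w(S)+\varepsilon$.
\qed
\end{proof}

\section{The Core}\label{sec:core}

\subsection{Arbitrary Entitlements}
For the core we need no assumption on influence, and we use only very simple elections. A {\em three-party election} is given by a partition $(S_1,S_2,S_3)$ of $N$ and three disjoint lists of $k$ candidates, where the voters in $S_j$ approve exactly the $j$-th list. There may be further candidates, approved by nobody.

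\begin{lemma}\label{lem:party}
Let $e$ have deficit $\delta$. If the core of a three-party election with partition $(S_1,S_2,S_3)$ is non-empty, then
\[
k-3-3\delta\le e(S_1)+e(S_2)+e(S_3)\le k.
\]
\end{lemma}
\begin{proof}
Take an outcome in the core, and let $a_j$ be the number of winners from the $j$-th list, so that $a_1+a_2+a_3\le k$. As $S_j$ does not block, $e(S_j)\le a_j$, which gives the upper bound. The group $S_1\cup S_2$ does not block with $a_1+1$ candidates from the first list and $a_2+1$ from the second. Hence
\[
k-\delta-e(S_3)\le e(S_1\cup S_2)\le a_1+a_2+1.
\]
Adding the three inequalities of this form gives $3k-3\delta-\sum_je(S_j)\le2k+3$.
\qed
\end{proof}

\begin{theorem}\label{thm:core}
Let $e$ be an entitlement function with deficit $\delta$ that admits the core. Then there is a weight vector $w$ such that
\[
|e(S)-k\,w(S)|\le60+80\delta\qquad\text{for all }S\subseteq N.
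\]
It suffices to assume that for each partition of $N$ into three groups, some three-party election with this partition has a non-empty core.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:party}, we can apply Lemma~\ref{lem:three} with $\varphi=e$, $M=k$ and $\gamma=3+3\delta$.
\qed
\end{proof}

Together with the theorem of Becker et al., this determines the decisive functions that admit the core up to an additive constant. It also shows that three-party elections are, up to this constant, the only obstacle.

\begin{corollary}
If $e$ is decisive and all three-party elections have a non-empty core, then $\max\{0,e-60\}$ admits the core.
\end{corollary}
\begin{proof}
If $e(S)>60$, then $0<e(S)-60\le kw(S)<(k+1)w(S)$. So $\max\{0,e-60\}\le D_w$.
\qed
\end{proof}

\subsection{Anonymous Entitlements}
For anonymous functions the constant is much smaller. We write $f(s)$ for the claim of a group of size $s$.

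\begin{theorem}\label{thm:anon}
If $e$ is anonymous and decisive and satisfies the three-party assumption of Theorem~\ref{thm:core}, then $|e(S)-D(S)|\le2$ for all $S$.
\end{theorem}
\begin{proof}
Let $s$ maximize $g(s)=f(s)-(k+3)\frac sn$, and suppose that $g(s)>0$. If $2s\le n$, apply the upper bound in Lemma~\ref{lem:party} to parts of sizes $s$, $s$, $n-2s$. This gives $f(2s)=k-f(n-2s)\ge2f(s)$, so $g(2s)\ge2g(s)$. If $2s>n$, apply the lower bound to parts of sizes $n-s$, $n-s$, $2s-n$. This gives $f(2s-n)\ge2f(s)-(k+3)$, so $g(2s-n)\ge2g(s)$. Both cases contradict the choice of $s$.

Thus $f(s)\le(k+3)\frac sn$ for all $s$, and by decisiveness $f(s)\ge(k+3)\frac sn-3$. For $0<s=|S|<n$ we have $D(S)<(k+1)\frac sn\le D(S)+1$, so $D(S)-3<f(s)<D(S)+3$. For $s\in\{0,n\}$ we have $f(s)=D(S)$.
\qed
\end{proof}

Even without decisiveness, an anonymous function cannot give a substantial bonus to a fixed share of the electorate. For $s=\alpha n$ with fixed $\alpha\in(0,1)$, the following bound tends to $\alpha k+\frac1{1-\alpha}$ as $n\to\infty$.

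\begin{proposition}
Let $e$ be anonymous and admit the core. For $1\le s\le n$ and $b=\lfloor s(n-s+1)/n\rfloor$ we have $f(s)<\frac{sk}n+\frac sb$.
\end{proposition}
\begin{proof}
Note that $b\ge1$. Suppose that $t=f(s)\ge\frac{sk}n+\frac sb$. For each group of $b$ voters create $k$ candidates approved exactly by this group. Any outcome $W$ has total utility at most $bk$. Let $S$ consist of $s$ voters with the lowest utilities. Then
\[
\sum_{i\in S}(u_i(W)+1)\le\frac{sbk}n+s\le bt
\qquad\text{and}\qquad
\max_{i\in S}u_i(W)\le\frac{bk}{n-s+1}\le\frac{sk}n<t.
\]
Write down each $i\in S$ exactly $u_i(W)+1$ times in a row, and deal the entries cyclically into $t$ piles. Each pile has at most $b$ entries and contains no voter twice. As $t\le k$, we can choose for each pile a different candidate approved by all voters in it. Then $S$ blocks $W$ with these $t$ candidates.
\qed
\end{proof}

\section{Strategic Voting}\label{sec:strategic}
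We now let the entitlements arise from a voting system, in the spirit of Droop's original argument. Fix a candidate set $C$ of size $m\ge4k$. A {\em mechanism} gives each voter a non-empty set of messages, and maps each vector of messages to a committee of exactly $k$ candidates. The messages need not be approval ballots. Given a profile, a vector of messages is a {\em strong equilibrium} if no non-empty group can change its messages so that the utility of each of its members strictly increases.

\begin{definition}[Power and list independence]
A group {\em secures} $\ell$ seats for a list $L\subseteq C$ if it has messages that guarantee at least $\ell$ winners from $L$, whatever the other voters send. The {\em power} of a group is the largest $\ell$ such that it secures $\ell$ seats for every list of $\ell$ candidates. A mechanism is {\em list-independent} if every group that secures $\ell$ seats for some list with at most $m-k$ candidates has power at least $\ell$.
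\end{definition}

Power is an entitlement function. We call a profile {\em sparse} if at least $k$ candidates are approved by nobody.

\begin{theorem}\label{thm:mech}
Let $m\ge4k$.
\begin{enumerate}
\item[(a)] Suppose that a list-independent mechanism has a strong equilibrium at every sparse profile. Then its power $e$ is decisive, and the outcome of every strong equilibrium is in the core for $e$. Moreover, $|e-kw|\le60$ for some weight vector $w$, and $|e-D|\le2$ if $e$ is anonymous.
\item[(b)] Every feasible decisive $e$ is the power of a list-independent mechanism whose strong equilibrium outcomes, at each sparse profile, are exactly the size-$k$ committees in the core for $e$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) If $S$ blocks an outcome with $T$, then $S$ can ensure that all of $T$ is elected, and each of its members gains. So equilibrium outcomes are in the core.

Two complementary groups can secure their seats for disjoint lists at the same time, so $e(S)+e(N\setminus S)\le k$. For the opposite inequality, let $S$ approve a list $L$ and let $N\setminus S$ approve a disjoint list $L'$, where $|L|=|L'|=k$. Take a strong equilibrium, with $a$ winners from $L$ and $a'$ winners from $L'$. Suppose first that $S\ne\varnothing,N$. Since $S$ cannot gain, the messages of $N\setminus S$ secure $k-a$ seats for $C\setminus L$, a list with $m-k$ candidates. Hence $e(N\setminus S)\ge k-a$. Similarly $e(S)\ge k-a'$, and $a+a'\le k$ gives $e(S)+e(N\setminus S)\ge k$. For $S=N$, the same argument gives $0=e(\varnothing)\ge k-a$. So $N$ secures $k$ seats for $L$, and $e(N)=k$.

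Three-party elections on $C$ are sparse, so they have a non-empty core. The bounds now follow from Theorems~\ref{thm:core} and~\ref{thm:anon}.

(b) A message consists of a size-$k$ committee and an ordering of $C$. If all messages are identical, their committee is elected. Otherwise, voters with identical messages form a bloc, and each bloc $B$ elects the first $e(B)$ candidates in its ordering. By feasibility this takes at most $k$ seats. Any remaining seats are filled in a fixed order.

A group $S$ secures $e(S)$ seats for any list of this size by placing the list both in its committee and at the top of its ordering. It cannot secure more for any list with at most $m-k$ candidates, because $N\setminus S$ can elect $k-e(S)$ candidates outside the list. So the mechanism is list-independent and has power $e$. As in (a), equilibrium outcomes are in the core.

Conversely, let $W$ be a size-$k$ committee in the core. Let all voters send $W$ and the same ordering, which starts with $k$ candidates approved by nobody. Suppose that some group gains by deviating, and let $S$ consist of those members who change their message. Then $N\setminus S$ is empty or is a bloc, so the new committee contains $k-e(S)$ candidates approved by nobody. The group $S$ blocks $W$ with the other $e(S)$ winners, a contradiction.
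\qed
\end{proof}

In particular, under the assumptions of part (a), no group $S$ with $kw(S)\ge|T|+60$ unanimously prefers $T$ to an equilibrium outcome. By part (b), every weighted Droop entitlement without ties is the power of a mechanism that satisfies these assumptions.

\section{Conclusions and Future Work}
The axioms of the JR family differ in what they say about the quota. Five of them can be combined with any feasible system of claims, however disproportional, so their proportionality comes from the formula that is inserted into them. EJR+ and the core restrict the formula itself. Among decisive systems with $k\ge2$ and small influence, EJR+ is compatible only with the weighted Droop quota, up to near-ties. The core forces a decisive system to be weighted proportional up to a constant number of seats.

Several questions remain open. We have not characterized exactly the functions that admit the core, and we do not know the best constant in Theorem~\ref{thm:core}; the value $60$ is informative only for large committees. The influence bound in Theorem~\ref{thm:main} is exponentially small, and it would be interesting to know whether a polynomial bound suffices. Finally, one may ask what can replace Theorem~\ref{thm:mech} for mechanisms that are not list-independent, and whether part (b) extends to profiles that are not sparse.

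\appendix
\section{Negative Results}\label{app}
We show that Theorem~\ref{thm:main} fails if we drop the condition $k\ge2$, the bound on influence, or decisiveness. The first example also shows that the core does not force an exact weighted Droop entitlement. The last one shows that the term involving the deficit cannot be removed from Theorem~\ref{thm:core}.

\begin{proposition}
For $k=1$ there are decisive functions with arbitrarily small influences that admit EJR+ and the core, and such that for every $w$ some group has $e(S)\ge2w(S)+\frac14$.
\end{proposition}
\begin{proof}
Take three districts of odd size $s\ge9$, and let $e(S)=1$ if $S$ has a majority in at least two of them. This function is feasible and decisive, and its influences tend to $0$ as $s$ grows. For $k=1$, both EJR+ and the core are equivalent to PJR, so they are admitted by Theorem~\ref{thm:five}. A uniformly random minimal non-null group contains each voter with probability $\frac{s+1}{3s}\le\frac38$. Hence some non-null group has weight at most $\frac38$.
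\qed
\end{proof}

\begin{proposition}
For every even $k$ there is a decisive function on three voters that admits EJR+ and satisfies $\max_S|e(S)-kw(S)|\ge\frac k6$ for every $w$.
\end{proposition}
\begin{proof}
Let $e(\{1\})=e(\{2\})=0$, $e(\{3\})=e(\{1,2\})=\frac k2$, and $e(\{1,3\})=e(\{2,3\})=e(N)=k$. Suppose that there is an overloaded family; its entries are not null. If it contains $\{3\}$, then at most $\frac k2$ entries contain voter $3$. The other entries equal $\{1,2\}$, and there are at most $\frac k2$ of them. If it contains $\{1,2\}$ but not $\{3\}$, then each entry contains voter $1$ or voter $2$, and each of these voters lies in at most $\frac k2$ entries. Otherwise all entries contain voter $3$, who lies in at most $k$ of them. In each case there are at most $k$ entries, a contradiction. Finally, if $|e-kw|\le K$, then $kw_1\le K$, $kw_2\le K$ and $\frac k2\le kw_1+kw_2+K\le3K$.
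\qed
\end{proof}

\begin{proposition}
For every $k$ there are functions with arbitrarily small influences that admit EJR+ and the core, and such that for every $w$ some group has $e(S)=k$ and $(k+1)w(S)\le1$.
\end{proposition}
\begin{proof}
Let $h\ge(k+1)^2$, and let the voters be the subsets of $\{1,\dots,h\}$ of size $k+1$. Let $G_j$ be the group of voters that contain $j$. Put $e(S)=k$ if $S$ contains some $G_j$, and $e(S)=0$ otherwise. Each voter lies in $k+1$ of the groups $G_j$, so some $G_j$ has weight at most $\frac{k+1}h\le\frac1{k+1}$. A voter is pivotal only if all other members of one of her groups $G_j$ are present. Hence the influences tend to $0$ as $h$ grows.

Any $k+1$ non-null groups have a common member, so there is no overloaded family. If the core of some election were empty, there would be outcomes $W_0,\dots,W_{k+1}$ such that some group blocks $W_{j-1}$ with $W_j$ for each $j$. The utility of a common member of these groups would increase $k+1$ times, which is impossible.
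\qed
\end{proof}

\end{document}
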